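\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb,url,hyperref,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\CG}{{\mathcal G}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}

\title[Insensitivity in a limit order book]{Insensitivity in a limit order book: order sizes, thresholds, and the volume of trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Stigler--Luckock model of a limit order book without its assumptions of unit orders and Poisson arrivals. We assume that each limit price is drawn from a given distribution for its side of the market, independently of the size of the order and of the past, that submitted volumes obey a law of large numbers, and that single orders are small compared with the total. Times, sides and sizes are otherwise arbitrary, and may depend on the book. We show that the volume of trade and the price thresholds are exactly those of the unit model, and are given by an isoperimetric formula. Under a regularity condition on supply and demand, the volume-weighted distribution of trade prices is also unchanged. These results come from a fluid limit which also allows slowly varying supply and demand and slow cancellation. For stationary ergodic flows with finite mean size, regular supply and demand and no cancellation, the book between the thresholds converges to a stationary state. An example shows that insensitivity can fail when sizes depend on prices.
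\end{abstract}

\maketitle

\section{Introduction.}\label{sec:intro}

In a limit order book, an arriving order trades against the best prices on offer, as far as its own limit price permits, and whatever is left of it waits for later orders. A basic stochastic model of this mechanism is due to Stigler~\cite{Stigler} and Luckock~\cite{Luckock}. Orders are for one unit, arrive as Poisson processes with independent prices, and are never cancelled. Luckock found the equilibrium equations of the model, and Kelly and Yudovina~\cite{KY} and Swart~\cite{Swart} established its recurrence properties. Prices fluctuate for ever between two thresholds, and both the thresholds and the distribution of prices between them can be computed.

Real order flow is very different. Sizes are heavy-tailed~\cite{Gould}, and the sequence of buy and sell orders has long memory~\cite{LF}. Kelly and Yudovina point out that their analysis relies on unit orders, and they leave open how far the model can be generalized~\cite[Section 5.1.2]{KY}. The obstacle is that a large order may trade at several prices, so that the equations for the best bid and best ask no longer close. We show that the principal formulas of the model nevertheless hold, with no correction, for a very wide class of order flows. In the language of queueing theory they are \emph{insensitive}, as Erlang's loss formula is insensitive to the distribution of holding times~\cite{Sev}.

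We first describe the result for a market with no cancellation. Say that prices are \emph{fresh} if, given the past and given the time, side and size of an order, its limit price has a prescribed continuous distribution function: $F_b$ for a bid and $F_a$ for an ask. Suppose that bids and asks bring volume at long-run rates $\nu_b,\nu_a>0$, and that the sizes $S_n$ and arrival times $t_n$ satisfy $\sum (S_n/t_n)^2<\infty$. Sizes may have infinite variance, and the time, side and size of each order may be chosen by someone who is watching the book. Define the supply and demand curves $\lambda_a=\nu_aF_a$ and $\lambda_b=\nu_b(1-F_b)$. If prices are fresh, the long-run rate of trade is almost surely
\begin{equation}\label{eq:intro}
v^*=\inf_{x\le y}\ \frac{\dfrac1{\lambda_a(x)}+\dfrac1{\lambda_b(y)}}{\dfrac{1}{\lambda_a(x)\lambda_b(x)}+\displaystyle\int_x^y\frac1{\lambda_a}\,d\Big(\frac1{\lambda_b}\Big)},
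\end{equation}
with the conventions of Section~\ref{sec:model} where a curve vanishes. The thresholds are given by $\lambda_b(\kappa_b)=\lambda_a(\kappa_a)=v^*$. The denominator in~\eqref{eq:intro} is the area of the union of the rectangles $[0,1/\lambda_a(z)]\times[0,1/\lambda_b(z)]$ over $x\le z\le y$, and the numerator is the width plus the height of this region. So the volume of trade solves an isoperimetric problem of Cheeger type.

Under a regularity condition, which holds whenever the price densities are bounded above and below, the volume traded at each price is insensitive too. For example, let prices be uniform on $(0,1)$ and $\nu_a=\nu_b=1$. For every flow as above, the thresholds are $\kappa\approx0.218$ and $1-\kappa$, and the rate at which resting bids trade has density
\begin{equation}\label{eq:uniform}
(1-\kappa)\Big(1+x\log\frac{1-x}{x}\Big),\qquad \kappa<x<1-\kappa.
\end{equation}
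These are the values that follow from~\cite[Corollary 2.3]{KY} for unit orders.

The reason is as follows. Regard an ask of size $S$ as a continuum of units $r\in(0,S)$, and say that unit $r$ \emph{faces} the price at depth $r$ in the queue of bids. The unit trades at this price if the limit price of the ask allows it, and otherwise joins the book. The price faced does not depend on the limit price. Let $\pi_b$ be the distribution of the price faced by a typical unit of an ask, and $\pi_a$ the same for a bid. Then bids at $x$ enter the book at rate $\pi_a[x,1]\,|d\lambda_b(x)|$ and leave it at rate $\lambda_a(x)\pi_b(dx)$. Equating these rates gives Luckock's equations, with the best quotes replaced by the prices faced. It remains to show that a non-Markovian flow is governed by these equations, and to find the interval on which they hold.

We do this through a fluid limit, in which the curves may vary and orders may be cancelled on a time scale containing many arrivals. In the limit each side of the book is a priority queue served at the rate of trade, and that rate is the infimum~\eqref{eq:intro} taken over the current spread. We show that this rule has a unique solution from any initial book. We then return to the unscaled book. For stationary ergodic flows with fresh prices, finite mean size, regular curves and no cancellation, the book between the thresholds converges to a stationary state. For unit Poisson orders and regular curves this is the convergence conjectured in~\cite[Section 1.6]{Swart}; existence of the limiting law is also listed as open in~\cite[Section 2.3]{PS}.

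Insensitivity has limits. The distribution of the best quotes does depend on order sizes, and the volume of trade can change if sizes depend on prices. Our results do not cover limit prices chosen relative to the current quotes, or orders whose lifetimes are comparable with the time between arrivals.

Several ingredients come from earlier work. The balance equations and their integration are due to Luckock~\cite{Luckock} and Swart~\cite{Swart}, who characterizes the volume of trade in the unit model by a different formula. Lemma~\ref{lm:monotone} is a version, for arbitrary sizes, of the monotonicity in~\cite[Section 3]{KY}. Fluid limits of binned unit models are used in~\cite{KY} to prove recurrence, and our use of occupation measures follows Hunt and Kurtz~\cite{HKu}. The backward construction of the stationary state follows Loynes~\cite{Loynes}. Muni Toke~\cite{Toke} allows random sizes of limit orders in a one-sided book with cancellation, and finds that the depth depends on them. Laws of large numbers for books in which orders are placed relative to the quotes are proved in~\cite{HK,HP}.

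Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:prelim} contains three deterministic lemmas, and Section~\ref{sec:proofs} the proofs of the theorems. Section~\ref{sec:discussion} treats market orders, slow cancellation, market impact and market making, and gives the example in which insensitivity fails.

\section{Model and results.}\label{sec:model}

A \emph{book} is a pair $(B,A)$ of finite measures on $(0,1)$, the volumes of bids and asks, such that $\beta\le\alpha$. Here $\beta$ is the supremum of the support of $B$, or $0$ if $B=0$, and $\alpha$ is the infimum of the support of $A$, or $1$ if $A=0$. The \emph{depths} at $x\in[0,1]$ are
\[
D_b(x)=B(x,1),\qquad D_a(x)=A(0,x).
\]
The \emph{spread} is the interval $[\beta,\alpha]$, which is the set where both depths vanish. Every market starts from a book with finitely many orders and $\beta<\alpha$; other books appear as limits.

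\smallskip
\noindent{\bf Arrivals.} Orders arrive at times $0<t_1<t_2<\dots$, with $t_n\to\infty$. Order $n$ has a side $\sigma_n\in\{a,b\}$, a size $S_n\in(0,\infty)$ and a price $P_n\in(0,1)$. We write $U_\sigma(t)$ for the total size of the orders of side $\sigma$ that have arrived by time $t$.

\smallskip
\noindent{\bf Matching.} An ask of size $S$ and price $P$ trades the volume $\min(S,B[P,1))$. This volume is removed from the highest bids, and each trade takes place at the price of the bid. The rest of the ask joins the book at $P$. Bids are treated symmetrically. We write $V(t)$ for the volume traded by time $t$. The measures $R_b(dt,dz)$ and $R_a(dt,dz)$ record, by time and price, the volume traded by resting bids and resting asks.

\smallskip
\noindent{\bf Cancellation.} Given the past, each resting order is withdrawn, with all its remaining volume, at rate $\theta\ge0$. Cancellations occur one at a time, and not at arrival times.

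\smallskip
\noindent{\bf Fresh prices.} Let $F_a(t,x)$ and $F_b(t,x)$ be jointly continuous, and nondecreasing in $x$ from $F_\sigma(t,0)=0$ to $F_\sigma(t,1)=1$. Let $\CG_n$ be generated by $(t_n,\sigma_n,S_n)$ and the history of the market before $t_n$. Prices are \emph{fresh} if
\begin{equation}\label{eq:fresh}
\BP(P_n\le x\mid\CG_n)=F_{\sigma_n}(t_n,x)\qquad\text{for all $n$ and $x$}.
\end{equation}

Given positive, measurable, locally bounded rates $\nu_a(t)$ and $\nu_b(t)$, the supply and demand curves are
\[
\lambda_a(t,x)=\nu_a(t)F_a(t,x),\qquad \lambda_b(t,x)=\nu_b(t)(1-F_b(t,x)).
\]
Fix $t$ and drop it from the notation. An interval $[x,y]$, possibly a single point, is \emph{admissible} if $\lambda_a(x)>0$ and $\lambda_b(y)>0$. For such an interval let
\[
K(x,y)=\frac{1}{\lambda_a(x)\lambda_b(x)}+\int_x^y\frac1{\lambda_a}\,d\Big(\frac1{\lambda_b}\Big),\qquad
\rho(x,y)=\frac{1/\lambda_a(x)+1/\lambda_b(y)}{K(x,y)}.
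\]
Then $\rho(x,x)=\lambda_a(x)+\lambda_b(x)$, and we use this as the definition of $\rho(x,x)$ at every point. For inadmissible $x<y$ put $\rho(x,y)=\infty$. Finally let
\[
v[p,q]=\inf\{\rho(x,y):p\le x\le y\le q\},\qquad v^*=v[0,1].
\]
We write $\rho_t$ and $v_t$ when the time matters.

A \emph{fluid solution} is a family of books $(B_t,A_t)_{t\ge0}$ and a function $V$ with $V(0)=0$, such that $V$ and each $D_\sigma(\cdot,x)$ are locally Lipschitz and the following hold. For each $\sigma$ and $x$, and almost every $t$,
\begin{subequations}\label{eq:fluid}
\begin{equation}\label{eq:F1}
\dot D_\sigma(t,x)\ge\lambda_\sigma(t,x)-\dot V(t)-\theta D_\sigma(t,x),\quad\text{with equality if }D_\sigma(t,x)>0;
\end{equation}
and for almost every $t$,
\begin{equation}\label{eq:F2}
\dot V(t)=v_t[\beta_t,\alpha_t].
\end{equation}
\end{subequations}

Our first result shows that these equations describe every market with fresh prices whose submitted volumes converge.

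\begin{theorem}[Fluid limit]\label{thm:fluid}
Fix $\theta$, $F_\sigma$, $\nu_\sigma$ and a book $(B_0,A_0)$.
\begin{enumerate}
\item There is exactly one fluid solution starting from $(B_0,A_0)$.
\item Consider markets, indexed by $k$, with cancellation rate $\theta$ and fresh prices with distributions $F_\sigma$. Suppose that, in probability, the initial books converge weakly to $(B_0,A_0)$ and
\[
U_\sigma^k(t)\to\int_0^t\nu_\sigma(s)\,ds\qquad\text{for each $t$ and $\sigma$}.
\]
If $\theta>0$, suppose also that the largest initial order tends to zero in probability. Then $(B^k_t,A^k_t,V^k(t))$ converges in probability to the fluid solution, locally uniformly in $t$, with the weak topology on measures.
\item Suppose further that $[\beta_t,\alpha_t]$ is admissible for almost every $t\le H$. Then $\dot V(t)=\rho_t(\beta_t,\alpha_t)$ for almost every $t\le H$, and on $[0,H]\times[0,1]$, weakly in probability,
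\[
R_b^k\to\lambda_a(t,z)\,\pi_b(t,dz)\,dt,\qquad R_a^k\to\lambda_b(t,z)\,\pi_a(t,dz)\,dt.
\]
Here, dropping $t$, $\pi_b$ and $\pi_a$ are the probability measures on $[\beta,\alpha]$ with
\begin{equation}\label{eq:pi}
\frac{\pi_b[\beta,x]}{\lambda_b(x)}=\rho(\beta,\alpha)K(\beta,x)-\frac1{\lambda_a(\beta)},\qquad
\frac{\pi_a[x,\alpha]}{\lambda_a(x)}=\rho(\beta,\alpha)K(x,\alpha)-\frac1{\lambda_b(\alpha)}.
\end{equation}
\end{enumerate}
\end{theorem}

For the other two theorems the curves do not depend on time. We shall see that
\[
[\kappa_b,\kappa_a]=\{x:\lambda_a(x)\le v^*,\ \lambda_b(x)\le v^*\}
\]
is nonempty. Call the curves \emph{regular} if this interval is admissible and $\kappa_b$, $\kappa_a$ are the only solutions of $\lambda_b(x)=v^*$ and $\lambda_a(x)=v^*$ respectively.

\begin{theorem}[Insensitivity]\label{thm:insens}
Consider a market with no cancellation and with fresh prices whose distributions do not depend on time. Suppose that there are constants $\nu_a,\nu_b\in(0,\infty)$ such that, almost surely,
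\begin{equation}\label{eq:lln}
U_a(t)/t\to\nu_a,\qquad U_b(t)/t\to\nu_b,\qquad \sum_n (S_n/t_n)^2<\infty.
\end{equation}
Then the following hold almost surely.
\begin{enumerate}
\item $V(t)/t\to v^*$, and $D_\sigma(t,x)/t\to(\lambda_\sigma(x)-v^*)^+$ for all $\sigma$ and $x$.
\item If $\lambda_b(x)>v^*$, only finitely many bids priced at or below $x$ ever trade. If $\lambda_b(x)<v^*$, there are arbitrarily large times at which the book has no bid above $x$. The symmetric statements hold for asks.
\item If the curves are regular, then $\kappa_b<\kappa_a$, and $t^{-1}R_b([0,t]\times\cdot)$ and $t^{-1}R_a([0,t]\times\cdot)$ converge weakly to $\lambda_a\pi_b$ and $\lambda_b\pi_a$. Here $\pi_b$ and $\pi_a$ are the probability measures on $[\kappa_b,\kappa_a]$ with
\begin{equation}\label{eq:luckock}
\pi_b[\kappa_b,x]=v^*\lambda_b(x)\int_{\kappa_b}^x\frac1{\lambda_a}\,d\Big(\frac1{\lambda_b}\Big),\qquad
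\pi_a[x,\kappa_a]=-v^*\lambda_a(x)\int_x^{\kappa_a}\frac1{\lambda_b}\,d\Big(\frac1{\lambda_a}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[The hypotheses]\label{rem:hyp}
The series in~\eqref{eq:lln} converges if the sizes are identically distributed with finite mean and $t_n/n$ has a positive limit. Indeed $S_n\le n$ eventually, and $\sum n^{-2}\BE[S_n^2;S_n\le n]<\infty$.

The curves are regular if $F_a$ and $F_b$ have densities bounded above and below, as in~\cite{KY}. To see this, fix $y\in(0,1)$. We have $\nu_bK(x,y)\ge1/\lambda_a(x)+\nu_b\int_x^y\lambda_a^{-1}d(1/\lambda_b)$, and the integral diverges as $x\downarrow0$. Hence $v^*<\nu_b$ and $\kappa_b>0$, and similarly $\kappa_a<1$. When $\lambda_a(x)=x$ and $\lambda_b(x)=1-x$, the equation $1-\kappa=\rho(\kappa,1-\kappa)$ gives $\kappa=w/(1+w)$ with $we^w=e^{-1}$, and~\eqref{eq:luckock} gives~\eqref{eq:uniform}.
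\end{remark}

The third theorem concerns the unscaled book. Only the sequence of orders matters here, so we take $t_n=n$.

\begin{theorem}[Stationary state and recurrence]\label{thm:stat}
Let $(\sigma_n,S_n,P_n)_{n\in\BZ}$ be stationary and ergodic, with fresh prices, no cancellation, and $\nu_\sigma=\BE[S_0;\sigma_0=\sigma]\in(0,\infty)$ for both sides. Suppose that the curves are regular, and let $J=(\kappa_b,\kappa_a)$. Let $(B_n^m,A_n^m)$ be the book at time $n$ when the market is started at time $m$ from a fixed deterministic book.
\begin{enumerate}
\item There is a stationary sequence $(B_n^*,A_n^*)$ of pairs of measures on $J$, not depending on the initial book, such that almost surely, for all $n$ and all $x\in J$,
\[
B^m_n\to B_n^*\ \text{ on }(x,1),\qquad A_n^m\to A_n^*\ \text{ on }(0,x)
\]
in total variation norm as $m\to-\infty$. These restrictions of the limit have finitely many atoms. The limit evolves as the part in $J$ of a book with an infinite bid at $\kappa_b$ and an infinite ask at $\kappa_a$.
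\item For $x\in J$, and with $\pi_b$, $\pi_a$ as in~\eqref{eq:luckock},
\begin{align*}
\BE\big[(S_0-B^*_{-1}(x,1))^+;\sigma_0=a\big]&=\nu_a\,\pi_b[\kappa_b,x],\\
\BE\big[(S_0-A^*_{-1}(0,x))^+;\sigma_0=b\big]&=\nu_b\,\pi_a[x,\kappa_a].
\end{align*}
\item Suppose that the orders are independent, and let $\kappa_b<x<y<\kappa_a$. Almost surely, the times at which the book started at time $0$ has no order in $(x,y)$ have positive lower density. If the book is started with an infinite bid at $x$, an infinite ask at $y$ and finitely many orders between them, then the orders in $(x,y)$ form a positive Harris recurrent chain, whose empty state has finite mean return time.
\end{enumerate}
\end{theorem}

Since $(B_n^0,A_n^0)$ has the law of $(B_0^{-n},A_0^{-n})$, part (1) gives convergence in distribution forwards in time. If all sizes are integers, the restrictions in part (1) are eventually equal to their limits, so their laws converge in total variation.

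\begin{remark}[Quotes are sensitive]
For independent orders, let $\hat S$ be independent of the book with density $\BP(S>r)/\BE S$, where $S$ is the size of an ask. Part (2) says that the bid price at depth $\hat S$ has distribution $\pi_b$. For unit orders this is the highest bid. In general we obtain $\BP(B_0^*(x,1)=0)\le\pi_b[\kappa_b,x]$, and in the uniform example the inequality is strict for all $x\in J$ whenever $S$ is unbounded. Variable sizes then improve the best quotes, although the prices paid are unchanged.
\end{remark}

\section{Preliminary results: monotonicity and balance.}\label{sec:prelim}

The first lemma says that orders left in the book can only increase the volume of trade. Write $W(m,n)$ for the volume traded when orders $m+1,\dots,n$ are fed to an empty book with no cancellation.

\begin{lemma}[Monotonicity]\label{lm:monotone}
Suppose there is no cancellation. If an order $(\sigma,S,P)$ trades a volume $u$, then $D_b(x)$ becomes
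\begin{equation}\label{eq:lindley}
\big(D_b(x)+S\one\{\sigma=b,\ P>x\}-u\big)^+,
\end{equation}
and symmetrically for $D_a(x)$. If orders $m+1,\dots,n$ are fed to a book of total volume $c$, the volume traded lies between $W(m,n)$ and $W(m,n)+c$. In particular $W(l,n)\ge W(l,m)+W(m,n)$ for $l\le m\le n$.
\end{lemma}

\begin{proof}
We may add the order to its own side of the book and then remove the best $u$ units from each side, because an arriving order that trades has the best price on its side. This gives~\eqref{eq:lindley}. Put $L_\sigma(x)=V+D_\sigma(x)$. A bid changes $(V,L_b,L_a)$ to
\[
V'=\min(V+S,L_a(P+)),\quad L_b'(x)=\max(L_b(x)+S\one\{P>x\},V'),\quad L_a'(x)=\max(L_a(x),V'),
\]
and an ask acts symmetrically. These maps preserve pointwise inequalities and commute with adding a constant to all coordinates. Initially $(V,L_b,L_a)$ lies between $(0,0,0)$ and $(c,c,c)$, which proves the bounds. Superadditivity follows from the lower bound.
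\end{proof}

The next lemma rests on the fact that $v[p,q]$ cannot increase when $[p,q]$ is enlarged.

\begin{lemma}[Comparison]\label{lm:compare}
Suppose that two fluid solutions, with the same curves and the same $\theta$, satisfy $|D_\sigma(0,x)-\tilde D_\sigma(0,x)|\le\epsilon$ for all $\sigma$ and $x$. Then for all $t$, $\sigma$ and $x$,
\[
\Big|\int_0^te^{\theta s}\,d(V-\tilde V)(s)\Big|\le\epsilon,\qquad |D_\sigma(t,x)-\tilde D_\sigma(t,x)|\le2\epsilon e^{-\theta t}.
\]
\end{lemma}

\begin{proof}
Let $I(s,t)=\int_s^te^{\theta r}(\lambda_\sigma(r,x)\,dr-dV(r))$. Condition~\eqref{eq:F1} says that $e^{\theta t}D_\sigma(t,x)$ is the Skorokhod reflection at zero of $D_\sigma(0,x)+I(0,t)$. Hence
\begin{equation}\label{eq:skor}
e^{\theta t}D_\sigma(t,x)=\max\Big(D_\sigma(0,x)+I(0,t),\ \sup_{s\le t}I(s,t)\Big).
\end{equation}
Let $\Delta(t)=\int_0^te^{\theta s}d(V-\tilde V)(s)$ and $\Delta^*(t)=\max(\epsilon,\sup_{s\le t}\Delta(s))$. Both are locally Lipschitz, and $I(s,t)-\tilde I(s,t)=\Delta(s)-\Delta(t)$.

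Near a time at which $\Delta<\Delta^*$, the function $\Delta^*$ is constant. At a time at which $\Delta=\Delta^*$, formula~\eqref{eq:skor} gives $D_\sigma(t,x)\le\tilde D_\sigma(t,x)$ for all $\sigma$ and $x$, so $[\beta_t,\alpha_t]\supseteq[\tilde\beta_t,\tilde\alpha_t]$. At almost every such time, \eqref{eq:F2} gives $\dot\Delta^*=\dot\Delta\le0$. Thus $\Delta^*\equiv\epsilon$ and $\Delta\le\epsilon$. By symmetry $|\Delta|\le\epsilon$, and the second bound follows from~\eqref{eq:skor}.
\end{proof}

The last lemma is the source of the variational formula. Fix the curves. For probability measures $\pi_b$ and $\pi_a$ on $[0,1]$, put
\[
g_b(x)=\pi_b[0,x],\qquad g_a(x)=\pi_a[x,1],\qquad c=\int\lambda_a\,d\pi_b+\int\lambda_b\,d\pi_a,
\]
and define the net inflows to the two depths at $x$:
\[
\Phi_b(x)=-\int_x^1g_a\,d\lambda_b-\int_{(x,1]}\lambda_a\,d\pi_b,\qquad
\Phi_a(x)=\int_0^xg_b\,d\lambda_a-\int_{[0,x)}\lambda_b\,d\pi_a .
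\]
By Fubini's theorem, $-\int_x^1g_a\,d\lambda_b=\lambda_b(x)g_a(x)-\int_{[x,1]}\lambda_b\,d\pi_a$, and symmetrically for $\Phi_a$. Therefore
\begin{align}
\Phi_b(x)+\Phi_a(x)&=\lambda_b(x)g_a(x)+\lambda_a(x)g_b(x)-c,\label{eq:sum}\\
\Phi_b(x)-\lambda_b(x)+c&=\int_{[0,x)}(\lambda_b(z)-\lambda_b(x))\,\pi_a(dz)+\int_{[0,x]}\lambda_a\,d\pi_b\ \ge0.\label{eq:push}
\end{align}

\begin{lemma}[Balance]\label{lm:balance}
Suppose that $\pi_b$ and $\pi_a$ are carried by $[\beta,\alpha]$ and that $\Phi_b=\Phi_a=0$ on $[\beta,\alpha]$. Then $c=v[\beta,\alpha]$. If $[\beta,\alpha]$ is admissible, then $c=\rho(\beta,\alpha)$ and~\eqref{eq:pi} holds.
\end{lemma}

\begin{proof}
By~\eqref{eq:sum},
\begin{equation}\label{eq:first}
\lambda_bg_a+\lambda_ag_b=c\qquad\text{on }[\beta,\alpha].
\end{equation}
In particular $c\le\rho(x,x)$ there. Let $[x,y]\subseteq[\beta,\alpha]$ be admissible. Since $\Phi_b=0$, we have $\lambda_a\,dg_b=-g_a\,d\lambda_b$ on $(x,y]$, and so
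\[
d\Big(\frac{g_b}{\lambda_b}\Big)=-\frac{\lambda_bg_a+\lambda_ag_b}{\lambda_a\lambda_b^2}\,d\lambda_b=\frac c{\lambda_a}\,d\Big(\frac1{\lambda_b}\Big).
\]
Integrate over $(x,y]$, and add equation~\eqref{eq:first} at $x$ divided by $\lambda_a(x)\lambda_b(x)$. The result is
\begin{equation}\label{eq:key}
\frac{g_a(x)}{\lambda_a(x)}+\frac{g_b(y)}{\lambda_b(y)}=c\,K(x,y).
\end{equation}
As $g_a,g_b\le1$, this gives $c\le\rho(x,y)$. Hence $c\le v[\beta,\alpha]$.

Now $g_a(\beta)=g_b(\alpha)=1$. If $[\beta,\alpha]$ is admissible, \eqref{eq:key} gives $c=\rho(\beta,\alpha)$, and it gives~\eqref{eq:pi} on taking $x=\beta$ or $y=\alpha$. Otherwise $\lambda_a(\beta)=0$ or $\lambda_b(\alpha)=0$, and~\eqref{eq:first} gives $c=\rho(\beta,\beta)$ or $c=\rho(\alpha,\alpha)$. In each case $c\ge v[\beta,\alpha]$.
\end{proof}

\section{Proof of main results.}\label{sec:proofs}

We first show, path by path, that markets converge to the fluid solution whenever certain error terms vanish. Freshness makes the errors martingales, and Theorems~\ref{thm:fluid} and~\ref{thm:insens} follow from a weak and a strong law for these martingales. Theorem~\ref{thm:stat} uses superadditivity and a second balance argument.

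\subsection{Fluid limits.}

For $0<r<S_n$, the price faced by unit $r$ of order $n$ is
\[
z_n(r)=\begin{cases}\min\{z\in[0,1]:D_b(t_n-,z)\le r\},&\sigma_n=a,\\ \max\{z\in[0,1]:D_a(t_n-,z)\le r\},&\sigma_n=b.\end{cases}
\]
This is $\CG_n$-measurable. Up to a null set of $r$, the matching rule says that unit $r$ of an ask trades at $z_n(r)$ if $P_n\le z_n(r)$, and otherwise joins the book at $P_n$. For a bid the inequality is reversed. Define measures in the variables $(s,z,p)$ by
\[
\Gamma_\sigma=\sum_{n:\sigma_n=\sigma}\int_0^{S_n}\delta_{(t_n,z_n(r),P_n)}\,dr.
\]
Let $C_\sigma(t,\cdot)$ be the volume of side $\sigma$ cancelled by time $t$, as a measure on prices. Writing $B_t(\psi)=\int\psi\,dB_t$, and similarly for other measures, we have
\begin{equation}\label{eq:exact}
B_t(\psi)=B_0(\psi)+\int_{s\le t}\psi(p)\one\{p<z\}\,d\Gamma_b-\int_{s\le t}\psi(z)\one\{p\le z\}\,d\Gamma_a-C_b(t,\psi),
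\end{equation}
with a symmetric equation for $A_t$. Also $R_b$ and $R_a$ are the $(s,z)$-marginals of $\one\{p\le z\}\Gamma_a$ and $\one\{p\ge z\}\Gamma_b$, and $V(t)$ is their total mass up to time $t$.

For continuous $\varphi$ on $[0,1]^2$ and $\psi$ on $[0,1]$, the \emph{errors} are
\begin{subequations}\label{eq:errors}
\begin{gather}
\int_{s\le t}\Big(\varphi(z,p)-\int\varphi(z,p')\,F_\sigma(s,dp')\Big)\,d\Gamma_\sigma,\qquad\sigma\in\{a,b\},\label{eq:err1}\\
C_b(t,\psi)-\theta\int_0^tB_s(\psi)\,ds,\qquad C_a(t,\psi)-\theta\int_0^tA_s(\psi)\,ds.\label{eq:err2}
\end{gather}
\end{subequations}

\begin{proposition}[Pathwise convergence]\label{prop:path}
Consider a sequence of realizations of the market. Suppose that the initial books converge weakly to a book $(B_0,A_0)$, that $U^k_\sigma(t)\to\int_0^t\nu_\sigma$ for all $t$ and $\sigma$, and that the errors~\eqref{eq:errors} tend to zero locally uniformly in $t$, for countable dense sets of $\varphi$ and $\psi$. Then there is a fluid solution starting from $(B_0,A_0)$, and the conclusions of parts (2) and (3) of Theorem~\ref{thm:fluid} hold for this sequence. Under the hypothesis of part (3) we also have, on $[0,H]\times[0,1]^2$,
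\begin{equation}\label{eq:Gamma}
\Gamma^k_a\to\nu_a(s)\,\pi_b(s,dz)\,F_a(s,dp)\,ds,\qquad \Gamma^k_b\to\nu_b(s)\,\pi_a(s,dz)\,F_b(s,dp)\,ds.
\end{equation}
\end{proposition}

\begin{proof}
The functions $U_\sigma^k$ are monotone and their limits are continuous. So they converge locally uniformly, and the largest order arriving in a bounded interval tends to zero. Total volumes are locally bounded, so the errors vanish for all continuous $\varphi$ and $\psi$.

{\bf Step 1: limits of $\Gamma^k_\sigma$.} Any subsequence has a further subsequence along which $\Gamma_a^k$ and $\Gamma_b^k$ converge vaguely, and we work along it. The limits have time marginals $\nu_\sigma(s)\,ds$, so the convergence is weak on each $[0,t]\times[0,1]^2$. Write their $(s,z)$-marginals as $\nu_a(s)\pi_b(s,dz)\,ds$ and $\nu_b(s)\pi_a(s,dz)\,ds$, for some probability kernels $\pi_b$ and $\pi_a$. The integrand in~\eqref{eq:err1} is continuous, so its integral against the limit is zero for all $t$ and $\varphi$. Thus the limits have the product form~\eqref{eq:Gamma}, with these kernels. Since $F_\sigma(s,\cdot)$ is continuous, they give no mass to $\{p=z\}$.

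{\bf Step 2: limits of the books.} It follows that $R_b^k$ and $R_a^k$ converge to $\lambda_a\pi_b\,ds$ and $\lambda_b\pi_a\,ds$. It also follows that, for continuous $\psi\ge0$, the two integrals in~\eqref{eq:exact} converge. They are monotone in $t$ with continuous limits, so they converge locally uniformly, and so does $V^k$. By~\eqref{eq:err2}, the function $B^k_t(\psi)+\theta\int_0^tB_s^k(\psi)\,ds$ converges locally uniformly, and by Gronwall's inequality so does $B_t^k(\psi)$. The limiting measures $B_t$ on $[0,1]$ satisfy
\[
B_t(\psi)=B_0(\psi)+\int_0^t\Big(-\int\psi\,g_a\,d\lambda_b-\int\psi\,\lambda_a\,d\pi_b-\theta B_s(\psi)\Big)ds,
\]
where the notation of Section~\ref{sec:prelim} is applied at time $s$. This is an identity between finite measures, so it holds for all bounded Borel $\psi$. In particular $B_t$ has no mass at $0$ or $1$. The same applies to $A_t$, and $\beta_t\le\alpha_t$ is preserved by weak limits, so $(B_t,A_t)$ is a book. Taking indicators for $\psi$, we see that the depths are locally Lipschitz and that, for each $x$ and almost every $t$,
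\begin{equation}\label{eq:limit}
\dot D_\sigma(t,x)=\Phi_\sigma(t,x)-\theta D_\sigma(t,x),\qquad \dot V(t)=c(t).
\end{equation}

{\bf Step 3: the prices faced lie in the spread.} Suppose $D_b(t,x)>0$. Choose a continuous $\psi$ with $0\le\psi\le\one_{(x,1]}$ and $B_t(\psi)>0$. By Step 2 there is $\eta>0$ such that $D^k_b(s,x)\ge\eta$ for all $s$ near $t$ and all large $k$. For large $k$ the orders arriving at these times have size less than $\eta$, so every unit of an ask faces a price above $x$. There are no asks below $x$ at these times, so every unit of a bid faces a price of at least $x$. Thus neither $\pi_b(s,\cdot)$ nor $\pi_a(s,\cdot)$ charges $[0,x)$, for almost every $s$ near $t$. Apply this to rational $x$, using a countable cover of $\{t:D_b(t,x)>0\}$, and argue symmetrically for asks. We find that both measures are carried by $[\beta_t,\alpha_t]$ for almost every $t$.

{\bf Step 4: the limit is a fluid solution.} If $D_b(t,x)>0$ then $x<\beta_t$, and by Step 3 the right side of~\eqref{eq:push} vanishes for almost every such $t$. So~\eqref{eq:push} and~\eqref{eq:limit} give~\eqref{eq:F1} for bids, and asks are symmetric.

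Next take $t>0$ at which Step 3 applies and~\eqref{eq:limit} holds for all rational $x$. For rational $x\ge\beta_t$ the nonnegative function $D_b(\cdot,x)$ vanishes at $t$. Its derivative there is zero, so $\Phi_b(t,x)=0$. By right continuity this holds for all $x\in[\beta_t,1]$. Symmetrically $\Phi_a(t,\cdot)=0$ on $[0,\alpha_t]$. Lemma~\ref{lm:balance} now gives~\eqref{eq:F2}.

By Lemma~\ref{lm:compare} with $\epsilon=0$, the fluid solution does not depend on the subsequence. When its spread is admissible, Lemma~\ref{lm:balance} gives $\dot V=\rho_t(\beta_t,\alpha_t)$ and determines the kernels. So the whole sequence converges as claimed.
\end{proof}

\begin{lemma}[The errors vanish]\label{lm:mart}
Consider a sequence of markets with fresh prices. Let $\Sigma^k$ be the sum of the squared sizes of the orders arriving by time $H$, including the initial orders if $\theta>0$. If $\Sigma^k\to0$ in probability, each error in~\eqref{eq:errors} tends to zero in probability, uniformly on $[0,H]$.
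\end{lemma}

\begin{proof}
The error~\eqref{eq:err1} is $\sum_{t_n\le t}d_n$, where
\begin{equation}\label{eq:dn}
d_n=\one\{\sigma_n=\sigma\}\int_0^{S_n}\Big(\varphi(z_n(r),P_n)-\int\varphi(z_n(r),p)\,F_\sigma(t_n,dp)\Big)dr.
\end{equation}
Here $d_n$ is $\CG_{n+1}$-measurable and $|d_n|\le2\norm\varphi_\infty S_n$. Since $S_n$ and $z_n(\cdot)$ are $\CG_n$-measurable, \eqref{eq:fresh} gives $\BE[d_n\mid\CG_n]=0$. Multiply $d_n$ by the indicator of the event $\{t_n\le H,\ \sum_{j\le n}S_j^2\le\epsilon\}$, which lies in $\CG_n$. The partial sums then form a martingale with variance at most $4\norm\varphi_\infty^2\epsilon$, which agrees with the error on $[0,H]$ with probability tending to one. Apply Doob's inequality and let $\epsilon\downarrow0$.

The errors~\eqref{eq:err2} are locally square integrable martingales whose predictable quadratic variation at time $H$ is at most $\theta H\norm\psi_\infty^2\Sigma^k$. They tend to zero by Lenglart's inequality.
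\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
Under the hypotheses of part (2), $\Sigma^k$ is at most the total size of the orders concerned times the size of the largest, and so tends to zero in probability. By Lemma~\ref{lm:mart}, any subsequence has a further subsequence along which the hypotheses of Proposition~\ref{prop:path} hold almost surely. This proves parts (2) and (3).

Uniqueness in part (1) is Lemma~\ref{lm:compare}. For existence it suffices to exhibit one sequence of markets as in part (2). Approximate the initial book by finitely many small orders, and let orders of size $1/k$ arrive at suitable deterministic times, with independent prices and lifetimes.
\end{proof}

\subsection{Thresholds.}

\begin{lemma}[Constant curves]\label{lm:const}
Suppose that the curves do not depend on time. Then $[\kappa_b,\kappa_a]$ is nonempty and $v[\kappa_b,\kappa_a]=v^*$. For $\theta=0$ the fluid solution from the empty book is
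\[
V(t)=v^*t,\qquad D_\sigma(t,x)=(\lambda_\sigma(x)-v^*)^+\,t.
\]
\end{lemma}

\begin{proof}
Let $\theta=0$. Multiplying time and volume by a common factor maps the solution from the empty book to another such solution. By uniqueness $V(t)=ct$ for some constant $c$. By~\eqref{eq:skor}, $D_\sigma(t,x)=(\lambda_\sigma(x)-c)^+t$. So for $t>0$ the spread is the set $[\beta,\alpha]=\{\lambda_a\le c,\ \lambda_b\le c\}$, which is therefore nonempty, and $c=v[\beta,\alpha]\ge v^*$.

It remains to show that $\rho(x,y)\ge c$ for all $x\le y$. This holds for intervals inside the spread. It holds for single points outside it, where $\lambda_a+\lambda_b>c$. For admissible $[x,y]$ the function
\[
h(x,y)=\frac1{\lambda_a(x)}+\frac1{\lambda_b(y)}-cK(x,y)
\]
has the sign of $\rho(x,y)-c$, and its differentials in the two variables are
\[
d_xh=\Big(1-\frac c{\lambda_b(x)}\Big)\,d\Big(\frac1{\lambda_a(x)}\Big),\qquad d_yh=\Big(1-\frac c{\lambda_a(y)}\Big)\,d\Big(\frac1{\lambda_b(y)}\Big).
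\]
Thus $h$ does not increase when $x$ is raised towards $\beta$ or $y$ is lowered towards $\alpha$. These moves shrink $[x,y]$ to a point or to an interval inside the spread, where $h\ge0$. Hence $h(x,y)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:insens}]
With $d_n$ as in~\eqref{eq:dn}, the series $\sum d_n/t_n$, stopped just before $\sum(S_n/t_n)^2$ exceeds a given level, is a martingale bounded in $L^2$. By~\eqref{eq:lln} the full series converges almost surely, and Kronecker's lemma gives $\sum_{j\le n}d_j=o(t_n)$. Fix a realization on which this holds for a countable dense set of $\varphi$ and on which~\eqref{eq:lln} holds. Divide times and volumes by $k$. Along any real sequence $k\to\infty$ the rescaled markets satisfy the hypotheses of Proposition~\ref{prop:path}, with the empty initial book. The limit is given by Lemma~\ref{lm:const} and has no atoms, so part (1) follows.

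If $\lambda_b(x)>v^*$, there is a bid above $x$ at all large times. A bid priced at or below $x$ can trade only at an arrival that leaves no bid above $x$, so only finitely many such bids trade. Now let $\lambda_b(x)<v^*$. By Step 1 of Proposition~\ref{prop:path}, the volume of bids arriving above $x$ by time $t$ is $\lambda_b(x)t+o(t)$. If $D_b(t,x)$ were positive for all large $t$, then~\eqref{eq:lindley} would give $D_b(t,x)=(\lambda_b(x)-v^*)t+o(t)$, which is impossible. This proves part (2).

For regular curves the spread $[\kappa_b,\kappa_a]$ is admissible, so $v^*=\rho(\kappa_b,\kappa_a)>0$. If $\kappa_b=\kappa_a$ this would read $v^*=2v^*$, so $\kappa_b<\kappa_a$. Since $\lambda_b(\kappa_b)=\lambda_a(\kappa_a)=v^*$, formula~\eqref{eq:pi} reduces to~\eqref{eq:luckock}, and part (3) follows from Proposition~\ref{prop:path}.
\end{proof}

\subsection{Stationary order flows.}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
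Let $c_0$ be the volume of the given initial book. Upper and lower limits as $m\to-\infty$ will be taken jointly over two initial books, the given one and the empty one. Convergence will then also show that the limit does not depend on the initial book. By freshness we may assume that the prices $P_n$ differ from each other, from the initial prices and from the thresholds. We give the arguments for bids.

{\bf Step 1: only finitely many orders matter.} Theorem~\ref{thm:insens} applies, by Remark~\ref{rem:hyp}, so $W(0,n)/n\to v^*$. The array $W$ is stationary, superadditive and bounded by the total size of the orders. By Kingman's theorem~\cite{Kingman}, $W(0,n)/n$ and $W(-n,0)/n$ both converge almost surely to $\lim\BE W(0,n)/n$, which is therefore $v^*$. Put
\[
Y_x(j,n)=\sum_{j<i\le n}S_i\one\{\sigma_i=b,\ P_i>x\}-W(j,n).
\]
Almost surely $Y_x(j,n)/(n-j)\to\lambda_b(x)-v^*$ for all $x$, as $j\to-\infty$ with $n$ fixed or as $n\to\infty$ with $j$ fixed. By Lemma~\ref{lm:monotone}, in any market driven by these orders,
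\begin{equation}\label{eq:loynes}
D_b(n,x)\le D_b(j,x)+Y_x(j,n)\qquad\text{if }D_b(i,x)>0\text{ for all }j<i\le n.
\end{equation}

Let $x\in J$, so that $\lambda_b(x)<v^*$. Let $\tau=\tau(n,x)$ be the largest integer at most $n$ such that $Y_x(j,n)<-c_0$ for all $j<\tau$. Start the market at $m<\tau$. Let $j$ be the last time in $[m,n]$ with $D_b(j,x)=0$, or $j=m$ if there is none. Then~\eqref{eq:loynes} gives $Y_x(j,n)\ge-c_0$, so $j\ge\tau>m$. Hence \emph{for all $m<\tau$, every bid above $x$ in the book at time $n$ arrived after $\tau$}. The sequence $n-\tau(n,x)$ is finite and stationary, so $\limsup_{n\to\infty}\tau(n,x)=\infty$.

For $x<\kappa_b$, Lemma~\ref{lm:monotone} gives $B^m_n(x,1)\ge Y_x(m,n)-c_0\to\infty$. So any given ask priced below $\kappa_b$ is filled on arrival once $m$ is sufficiently negative. By symmetry, so is any given bid priced above $\kappa_a$.

Let $r^m_n(i)\in[0,S_i]$ be the volume left of order $i$ at time $n\ge i$, and let $\ov r_n(i)$ and $\un r_n(i)$ be its upper and lower limits. Let $\ov B_n$ and $\un B_n$ be the measures with these masses at the prices of the bids $i\le n$ with $P_i\in J$, and define $\ov A_n$ and $\un A_n$ likewise. These measures are functions of the orders up to time $n$, and are jointly stationary with the orders. By the last two paragraphs, for $x\in J$ and $m$ sufficiently negative the part of $B_n^m$ in $[x,1)$ is carried by a finite set of bids in $J$ that does not depend on $m$. Thus
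\begin{equation}\label{eq:sandwich}
\un B_n[x,1)\le\liminf B_n^m[x,1)\le\limsup B_n^m[x,1)\le\ov B_n[x,1)<\infty.
\end{equation}

{\bf Step 2: balance inequalities.} Consider a bid $i$ with $P_i\in J$. It enters the book with volume
\[
r_i^m(i)=(S_i-A^m_{i-1}(0,P_i])^+.
\]
Its volume changes only when an ask $n$ with $P_n\le P_i$ arrives, and then
\[
r_n^m(i)=\min\big(r^m_{n-1}(i),\,(B^m_{n-1}[P_i,1)-S_n)^+\big).
\]
The right side is continuous and nondecreasing in $r^m_{n-1}(i)$ and $B^m_{n-1}[P_i,1)$. Let $\ov e_n(i)$ and $\un e_n(i)$ be the volumes that order $n$ would take from bid $i$ if the bids were $\ov B_{n-1}$ and $\un B_{n-1}$ respectively. By~\eqref{eq:sandwich} and its analogue for asks,
\begin{equation}\label{eq:rec}
\begin{aligned}
\ov r_i(i)&\le(S_i-\un A_{i-1}(0,P_i])^+,&\qquad \ov r_n(i)&\le\ov r_{n-1}(i)-\ov e_n(i),\\
\un r_i(i)&\ge(S_i-\ov A_{i-1}(0,P_i])^+,& \un r_n(i)&\ge\un r_{n-1}(i)-\un e_n(i).
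\end{aligned}
\end{equation}
By Step 1, $\un r_n(i)=0$ for some $n$. Summing over $n$ gives
\begin{equation}\label{eq:life}
\sum_{n>i}\ov e_n(i)\le(S_i-\un A_{i-1}(0,P_i])^+,\qquad \sum_{n>i}\un e_n(i)\ge(S_i-\ov A_{i-1}(0,P_i])^+.
\end{equation}

For $B\in\{\ov B,\un B\}$ and $A\in\{\ov A,\un A\}$ define right-continuous monotone functions on $J$ by
\[
\gamma_b[B](x)=\nu_a^{-1}\BE\big[(S_0-B_{-1}(x,1))^+;\sigma_0=a\big],\qquad
\gamma_a[A](x)=\nu_b^{-1}\BE\big[(S_0-A_{-1}(0,x])^+;\sigma_0=b\big].
\]
If order $0$ is an ask, the volume it takes from a bid at $z\ge P_0$ is the jump at $z$ of the step function $x\mapsto(S_0-B_{-1}(x,1))^+$. So for a Borel set $E\subseteq J$, stationarity and then freshness give
\[
\BE\Big[\one\{\sigma_0=b,\ P_0\in E\}\sum_{n>0}\ov e_n(0)\Big]=\BE\sum_{i<0}\one\{\sigma_i=b,\ P_i\in E\}\,\ov e_0(i)=\int_E\lambda_a\,d\gamma_b[\ov B].
\]
Freshness also gives
\[
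\BE\big[\one\{\sigma_0=b,\ P_0\in E\}(S_0-\un A_{-1}(0,P_0])^+\big]=-\int_E\gamma_a[\un A]\,d\lambda_b.
\]
The same identities hold with upper and lower limits exchanged. Thus~\eqref{eq:life} implies, as inequalities between measures on $J$,
\[
\lambda_a\,d\gamma_b[\ov B]\le-\gamma_a[\un A]\,d\lambda_b,\qquad \lambda_a\,d\gamma_b[\un B]\ge-\gamma_a[\ov A]\,d\lambda_b.
\]
Put $\delta_b=\gamma_b[\un B]-\gamma_b[\ov B]\ge0$ and $\delta_a=\gamma_a[\un A]-\gamma_a[\ov A]\ge0$. Subtracting, and repeating the argument for asks, we obtain
\begin{equation}\label{eq:delta}
\lambda_a\,d\delta_b\ge\delta_a\,d\lambda_b,\qquad \lambda_b\,d\delta_a\le\delta_b\,d\lambda_a.
\end{equation}

{\bf Step 3: the upper and lower limits agree.} By~\eqref{eq:delta} the function $\lambda_a\delta_b-\lambda_b\delta_a$ is nondecreasing on $J$. The measure $\ov A_{-1}$ is carried by $J$ and is finite near $\kappa_b$, so $\delta_a(\kappa_b+)=0$ by dominated convergence. Similarly $\delta_b(\kappa_a-)=0$. The nondecreasing function thus has a nonnegative limit at $\kappa_b$ and a nonpositive limit at $\kappa_a$, and so it vanishes. Substituting $\delta_b=\lambda_b\delta_a/\lambda_a$ in the second inequality of~\eqref{eq:delta} shows that $\delta_a/\lambda_a$ is nonincreasing. Its limit at $\kappa_b$ is zero, since $\lambda_a(\kappa_b)>0$. Hence $\delta_a=\delta_b=0$.

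It follows that almost surely, for every ask $n$,
\[
(S_n-\ov B_{n-1}(x,1))^+=(S_n-\un B_{n-1}(x,1))^+
\]
for all rational $x\in J$, and so for all $x\in J$ by right continuity. The corresponding statement holds for every bid. Therefore $\ov e_n(i)=\un e_n(i)$, and the two bounds on the entering volume in~\eqref{eq:rec} coincide. Induction on $n$ gives $\ov r_n(i)=\un r_n(i)$. Put $B^*=\ov B$ and $A^*=\ov A$. Convergence in total variation follows from Step 1. All the relations~\eqref{eq:rec} are now equalities, and they describe the evolution between infinite orders at the thresholds. This proves part (1).

{\bf Step 4: the stationary formula.} Let $x\in J$ and $\xi_n=\one\{\sigma_n=a\}(S_n-B^0_{n-1}(x,1))^+$. If order $n$ is an ask, this is the volume of its units that face a price of at most $x$. By~\eqref{eq:Gamma}, as applied in the proof of Theorem~\ref{thm:insens}, $n^{-1}\sum_{j=1}^n\xi_j\to\nu_a\pi_b[\kappa_b,x]$ almost surely. These averages are bounded by $n^{-1}\sum_{j=1}^nS_j$, so they are uniformly integrable and their means converge too. On the other hand $\BE\xi_n\to\BE[(S_0-B^*_{-1}(x,1))^+;\sigma_0=a]$, by stationarity, part (1) and dominated convergence. This proves part (2).

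{\bf Step 5: recurrence.} Lemma~\ref{lm:monotone} gives~\eqref{eq:loynes} also in the presence of infinite orders at $x$ and $y$, since over a finite time they act like sufficiently large finite orders. They are not counted in $D_b(n,x)$ or $D_a(n,y)$. In either market of part (3), \eqref{eq:loynes} shows that $D_b(n,x)$ hits zero, and that from then on it is at most $\sup_{j\le n}Y_x(j,n)$. Adding the bound for asks, we have
\[
D_b(n,x)+D_a(n,y)\le Z_n\qquad\text{for all large }n,
\]
where $Z_n$ is a finite stationary function of the orders up to time $n$.

Choose $c$ with $\BP(Z_0\le c)>0$. By regularity there are $x'<\kappa_b$ with $F_a(x')>0$ and $y'>\kappa_a$ with $F_b(y')<1$. Let $E_n$ be the event that $Z_n\le c$, that the next $\ell$ orders are asks priced below $x'$ with total size at least $c$, and that the following $\ell$ orders are bids priced above $y'$ with total size at least $c$. By independence and freshness, $\BP(E_n)>0$ if $\ell$ is large. By the ergodic theorem, $E_n$ then occurs for a set of $n$ of positive density.

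At all large times there is a bid above $x'$ and an ask below $y'$, either by Theorem~\ref{thm:insens} or because of the infinite orders. So on $E_n$, for large $n$, all $2\ell$ orders are filled on arrival, and $(x,y)$ is empty at time $n+2\ell$. This proves the statement on density. With infinite orders at $x$ and $y$, the orders in $(x,y)$ form a Markov chain. From every state it visits the empty state with positive frequency, almost surely. Hence it is Harris recurrent, and by the strong law for the successive return times the mean return time is finite.
\end{proof}

\section{Discussion.}\label{sec:discussion}

We now revisit some of the applications in~\cite[Section 5]{KY}, and then examine the assumption of fresh prices.

\subsection{Ticks and market orders.}\label{sec:ticks}

In the absence of cancellation, a finite grid of prices is covered by the device of~\cite[Appendix A.1]{Swart}. Replace each tick by an interval, and spread its asks uniformly over the left half and its bids over the right half. The total volume at each tick evolves as before, and the price distributions become continuous. Market orders that wait until they are filled, as in~\cite{KY}, are bids in an interval above all other prices and asks in an interval below them. Freshness requires that, given the past and the time and side of an order, its size carry no information on whether it is a market order.

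\subsection{Slow cancellation.}

With cancellation there are no exact thresholds. Per\v{z}ina and Swart~\cite[Section 1.3]{PS} remark that they should reappear as the cancellation rate tends to zero, and Kelly and Yudovina~\cite[Section 5.1.3]{KY} observe this for a one-sided market with unit orders. We can treat the two-sided market with general sizes.

\begin{corollary}[Vanishing cancellation rate]\label{cor:cancel}
Let orders arrive as a Poisson process with independent, identically distributed marks, fresh prices and volume rates $\nu_a,\nu_b\in(0,\infty)$. Let them be cancelled at rate $\theta>0$. In the stationary regime, as $\theta\downarrow0$,
\[
\theta D_\sigma(x)\to(\lambda_\sigma(x)-v^*)^+\qquad\text{in probability}.
\]
If the curves are regular, then $\theta R_b([0,1/\theta]\times\cdot)\to\lambda_a\pi_b$ and $\theta R_a([0,1/\theta]\times\cdot)\to\lambda_b\pi_a$ weakly in probability, with $\pi_b$ and $\pi_a$ as in~\eqref{eq:luckock}.
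\end{corollary}

\begin{proof}
Give each order an independent exponential lifetime. The orders whose lifetimes have not expired form an $M/M/\infty$ queue which, counted at full size, dominates the book. The book regenerates when this queue empties, so it has a unique stationary regime.

Multiply times and volumes by $\theta$, so that the cancellation rate becomes $1$. At any fixed time the dominating measures converge in probability to the atomless measures $\nu_\sigma\,dF_\sigma$. In particular the largest initial order tends to zero, and Lemma~\ref{lm:mart} applies. Fix $t$, and pass to a subsequence along which the errors, the arriving volumes, and the dominating measures at times $0$ and $t$ converge almost surely. For almost every realization the initial books are then relatively compact, and their limit points are books of volume at most $\nu_a+\nu_b$.

By Lemma~\ref{lm:const}, $V(t)=v^*t$ and the constant depths $(\lambda_\sigma-v^*)^+$ form a fluid solution. By Proposition~\ref{prop:path} and Lemma~\ref{lm:compare}, every limit point of the books at time $t$ has depths within $2(\nu_a+\nu_b)e^{-t}$ of these. The limit points have no atoms, the law of the book does not depend on $t$, and $t$ is arbitrary. This proves the first claim. The second follows from Theorem~\ref{thm:fluid}(3).
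\end{proof}

\subsection{Market impact.}

The discussion of large investors in~\cite[Section 5.1.2]{KY} assumes that the market relaxes to a new equilibrium while demand is raised. For $\theta>0$, Lemma~\ref{lm:compare} justifies this for the depths in the fluid limit. After a change to new constant curves, the depths approach $(\lambda_\sigma-v^*)^+/\theta$ with an error of order $e^{-\theta t}$, and~\eqref{eq:fluid} describes the transition.

A single block purchase behaves differently. Suppose that it removes the lowest asks from the equilibrium book, and that the curves do not change. Then $V(t)=v^*t$ and
\[
D_\sigma(t,x)=e^{-\theta t}D_\sigma(0,x)+(1-e^{-\theta t})(\lambda_\sigma(x)-v^*)^+/\theta
\]
solve~\eqref{eq:fluid}. So in the fluid limit the spread returns to $[\kappa_b,\kappa_a]$ at once, while the depth recovers at rate $\theta$.

\subsection{Market making.}

Let the curves be constant and regular, and let $\theta=0$. A market maker places bids at $p$ and asks at $q$, with $\kappa_b<p<q<\kappa_a$, in volumes that appear as atoms of the limiting initial book. Put $c=v[p,q]$. Then $c\ge v^*\ge\max(\lambda_b(p),\lambda_a(q))$, so $V(t)=ct$ gives a fluid solution with spread $[p,q]$ for as long as her orders last. By Theorem~\ref{thm:fluid}, $c=\rho(p,q)$, and she buys at rate $c-\lambda_b(p)$ and sells at rate $c-\lambda_a(q)$. In the uniform example with $q=1-p$ her profit rate is
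\[
(1-2p)\Big(\frac1{1+p\log((1-p)/p)}-(1-p)\Big).
\]
This equals the profit rate found for unit orders in~\cite[Section 5.2.1]{KY}. The optimum computed there, $p\approx0.377$, is therefore the best symmetric pair of fixed quotes for every order flow with these curves that is covered by Theorem~\ref{thm:fluid}.

\subsection{Sizes that depend on prices.}

Thresholds exist without freshness. For any stationary ergodic flow with finite mean size and no cancellation, Lemma~\ref{lm:monotone} and Kingman's theorem give $V(n)/n\to v$ for a constant $v$ that does not depend on the initial book. Put $\lambda_b(x)=\BE[S_0;\sigma_0=b,P_0>x]$, and define $\lambda_a$ symmetrically. Then~\eqref{eq:lindley} gives part (2) of Theorem~\ref{thm:insens} with $v$ in place of $v^*$. But $v$ is no longer determined by the curves, as the following example shows.

Take three ticks and Poisson arrivals. Asks bring volume to the low, middle and high ticks at rates $1,1,2$, and bids at rates $2,1,1$. In the representation of Section~\ref{sec:ticks}, take $x$ among the low bids and $y$ among the high asks. Then $\lambda_a(x)=\lambda_b(y)=1$ and $K(x,y)=3/4$, so $v^*\le8/3$.

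Now let middle orders have size $\epsilon$ and all others size $1$, keeping the same volume rates. Low bids arrive faster than the only orders that can remove them, and so do high asks. Infinite initial piles of low bids and high asks therefore act like piles of a finite random size, and by Lemma~\ref{lm:monotone} we may add them without changing $v$. Low asks and high bids are then filled on arrival, and contribute $2$ to the rate of trade.

Let $X_t$ be the volume of bids less the volume of asks at the middle tick, with $X_0=0$. It jumps by $\pm\epsilon$, each at rate $1/\epsilon$. At rate $1$ a low ask or a high bid moves it towards zero by $m_t=\min(|X_t|,1)$, which reduces $X_t^2$ by at least $m_t^2$. Hence
\[
\BE X_t^2+\int_0^t\BE m_s^2\,ds\le2\epsilon t.
\]
So $\BE|X_t|=O(\sqrt t)$, and by the Cauchy--Schwarz inequality the mean volume taken from the middle tick by other orders is at most $t\sqrt{2\epsilon}$. Middle orders bring a mean volume $2t$, and what is neither taken in this way nor left in the book trades in pairs. Therefore
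\[
v\ge3-\sqrt{\epsilon/2},
\]
which exceeds $8/3$ when $\epsilon<2/9$. So the assumption that the price of an order is independent of its size cannot be dropped from Theorem~\ref{thm:insens}.

\begin{thebibliography}{99}

\bibitem{Gould}
M.~D. Gould, M.~A. Porter, S.~Williams, M.~McDonald, D.~J. Fenn, and S.~D. Howison.
\newblock Limit order books.
\newblock {\em Quantitative Finance}, 13:1709--1742, 2013.

\bibitem{HK}
U.~Horst and D.~Kreher.
\newblock A weak law of large numbers for a limit order book model with fully state dependent order dynamics.
\newblock arXiv:1502.04359, 2015.

\bibitem{HP}
U.~Horst and M.~Paulsen.
\newblock A law of large numbers for limit order books.
\newblock arXiv:1501.00843, 2015.

\bibitem{HKu}
P.~J. Hunt and T.~G. Kurtz.
\newblock Large loss networks.
\newblock {\em Stochastic Processes and their Applications}, 53:363--378, 1994.

\bibitem{KY}
F.~Kelly and E.~Yudovina.
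\newblock A {M}arkov model of a limit order book: thresholds, recurrence, and trading strategies.
\newblock {\em Mathematics of Operations Research}, 43:181--203, 2018.
\newblock Numbering as in arXiv:1504.00579.

\bibitem{Kingman}
J.~F.~C. Kingman.
\newblock The ergodic theory of subadditive stochastic processes.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 30:499--510, 1968.

\bibitem{LF}
F.~Lillo and J.~D. Farmer.
\newblock The long memory of the efficient market.
\newblock {\em Studies in Nonlinear Dynamics and Econometrics}, 8(3), 2004.

\bibitem{Loynes}
R.~M. Loynes.
\newblock The stability of a queue with non-independent inter-arrival and service times.
\newblock {\em Proceedings of the Cambridge Philosophical Society}, 58:497--520, 1962.

\bibitem{Luckock}
H.~Luckock.
\newblock A steady-state model of the continuous double auction.
\newblock {\em Quantitative Finance}, 3:385--404, 2003.

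\bibitem{Toke}
I.~Muni Toke.
\newblock The order book as a queueing system: average depth and influence of the size of limit orders.
\newblock arXiv:1311.5661, 2013.

\bibitem{PS}
V.~Per\v{z}ina and J.~M. Swart.
\newblock How much market making does a market need?
\newblock arXiv:1612.00981, 2016.

\bibitem{Sev}
B.~A. Sevastyanov.
\newblock An ergodic theorem for {M}arkov processes and its application to telephone systems with refusals.
\newblock {\em Theory of Probability and its Applications}, 2:104--112, 1957.

\bibitem{Stigler}
G.~J. Stigler.
\newblock Public regulation of the securities markets.
\newblock {\em The Journal of Business}, 37:117--142, 1964.

\bibitem{Swart}
J.~M. Swart.
\newblock Rigorous results for the {S}tigler--{L}uckock model for the evolution of an order book.
\newblock {\em Annals of Applied Probability}, 28:1491--1535, 2018.
\newblock Numbering as in arXiv:1605.01551.

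\end{thebibliography}

\end{document}
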